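# Data pruning and neural scaling laws: fundamental limitations of shardable algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based pruning algorithms can be run in parallel: pruning each shard of a dataset and then pruning the survivors gives the same result as pruning the whole. We ask whether some other algorithm with this property, which we call *shardability*, can beat the power law. In the noiseless teacher-student perceptron in dimension $d$, with $m$ examples kept out of $n\le e^d$, we show that every shardable algorithm has error at least of order $d/m$, whatever the training method. Random pruning is thus optimal up to a constant, although unrestricted pruning reaches $d/n$. Given a probe model at angle $\theta$ from the teacher, the optimal error in the high compression regime is of order $\theta d/(m\sqrt{\log(n/m)})$, and a single score attains it. We extend the lower bound to power-law spectra, give a general reduction for noisy labels, and show that $k$ passes over the data yield the exponent $k$, up to logarithmic factors.

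## 1 Introduction

A data pruning algorithm reduces a pool of $n$ labeled examples to a budget of $m=rn$ examples, where $r$ is the compression level. Score-based pruning algorithms (SBPA) keep the $m$ examples with the lowest value of a score function. Ayed and Hayou (2023) proved that SBPA generally distort the loss landscape when $r$ is small, and corrected the distortion with a calibration protocol. They also noted why these algorithms are popular: scores are computed independently, so the work can be parallelized.

Parallel execution does not require a score. It is enough that

$$\mathcal A(Z\cup Z')=\mathcal A\big(\mathcal A(Z)\cup\mathcal A(Z')\big).\tag{1}$$

Under (1), the decision to keep an example may depend on the other examples and on their labels, through quotas or competition between several criteria. This suggests a question. *If we give up scores but keep (1), can we obtain better scaling laws?*

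### 1.1 Connection to Neural Scaling Laws

Sorscher et al. (2022) predicted that keeping the examples closest to the decision boundary turns the power law $d/m$ of the perceptron into exponential decay, provided that the boundary is known accurately. The labeled pool contains this knowledge. Keeping $d$ support vectors, for instance, preserves the accuracy of the full dataset.

We show that algorithms satisfying (1) cannot use it. For isotropic inputs and $d\le m\le n\le e^d$, the optimal errors have the following orders. The last two rows hold in the ranges stated in Proposition 2 and Theorem 4.

| Pruning algorithms | Optimal error | Attained by |
|---|---|---|
| Unrestricted | $d/n$ | support vectors |
| Shardable | $d/m$ | random pruning |
| Shardable, with a probe at angle $\theta$ | $\theta d\big/\big(m\sqrt{\log(1/r)}\big)$ | one score |
| Shardable, fixed number $k$ of passes | $(d/m)^k$, up to powers of $\log n$ | $k$ scores |

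### 1.2 Contributions

- We prove that, in high dimension and without a probe, every shardable algorithm that fills its budget retains nearly the same distribution of margins as random pruning (Theorem 1).
- We derive finite-sample lower bounds valid for all shardable algorithms and all training methods (Theorem 2). They are tight up to constants for the perceptron, and up to logarithms for power-law spectra.
- Under label noise, we reduce shardable pruning to label-blind selection, for arbitrary inputs and teachers (Theorem 3).
- We determine how the exponent grows with the number of passes (Theorem 4).

All proofs are in Appendix A.

## 2 Learning with data pruning

### 2.1 Setup

Inputs are drawn independently from $\mathcal N(0,\Lambda)$, where $\Lambda=\mathrm{diag}(\lambda_j)$ has finite trace. The teacher $w$ has independent $\mathcal N(0,1)$ coordinates, and the labels are $y=\mathrm{sign}\langle w,x\rangle$. The pool $\mathcal D_n$ consists of $n\ge 2$ such examples.

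The practitioner may also hold a *probe* $u$, modeled by

$$w=\cos\theta\,u+\sin\theta\,v,\qquad \theta\in(0,\pi/2],$$

where $u$ and $v$ are independent standard Gaussian sequences, independent of the inputs. This is the Gaussian counterpart of the probe of Sorscher et al. The case $\theta=\pi/2$ corresponds to having no probe. The *gap* of a classifier is the probability that it disagrees with the teacher on a new input.

**Notation.** We write $G$ for a standard Gaussian variable and $\varphi$ for its density. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.2 Shardable pruning algorithms

**Definition 1 (Shardable algorithm).** A pruning algorithm with budget $m$ maps each finite set $Z$ of labeled examples to a subset $\mathcal A(Z)$ of size at most $m$. It is *shardable* if (1) holds for all $Z,Z'$. It *fills its budget* if always $|\mathcal A(Z)|=\min(m,|Z|)$.

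Identity (1) is the path independence axiom of Plott (1973). The next proposition collects classical facts from choice theory. The characterization is due to Aizerman and Malishevski (1981).

**Proposition 1 (Characterization of shardable algorithms).** *An algorithm is shardable if and only if it satisfies*

- **(H)** *if $Z'\subset Z$, then $\mathcal A(Z)\cap Z'\subset\mathcal A(Z')$;*
- **(I)** *if $\mathcal A(Z)\subset Z'\subset Z$, then $\mathcal A(Z')=\mathcal A(Z)$.*

*If it fills its budget, it suffices to check (1) on disjoint sets. If $\mathcal A_1,\mathcal A_2$ are shardable and $F$ is a fixed set, then so are*

$$Z\mapsto\mathcal A_1(Z\cap F),\qquad Z\mapsto\mathcal A_1(Z)\cup\mathcal A_2(Z),\qquad Z\mapsto\mathcal A_1(Z)\cup\mathcal A_2(Z\setminus\mathcal A_1(Z)).$$

Every SBPA is shardable when ties are broken in a fixed order. So are per-class and per-cluster quotas, several scores choosing in turn, and Ayed and Hayou's calibration with an exploration set of fixed size.

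**Definition 2 (Shardable procedure).** A *shardable procedure* first chooses a shardable algorithm $\mathcal A$ with budget $m\le n$, as a function of all $n$ unlabeled inputs, the probe and a random seed. It then outputs a classifier, which is any measurable function of these objects and of $S=\mathcal A(\mathcal D_n)$.

Only the use of labels is constrained. In particular, every label-blind selection method is covered, since its output can serve as a score. Any weighting or training method is allowed.

## 3 Shardable Pruning Algorithms and their limitations

We condition on the inputs, the probe and the seed, and normalize the inputs. This leaves a fixed algorithm, fixed unit vectors $x_1,\dots,x_n$, and labels

$$y_i=\mathrm{sign}\big(a_i+\langle v,x_i\rangle\big),\qquad |\langle x_i,x_j\rangle|\le\kappa\ \text{ for } i\ne j,\tag{2}$$

where $a_i=\cot\theta\,\langle u,x_i\rangle$ and $\kappa\in(0,1)$.

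Theorems 1 and 2 hold for *all* unit vectors and offsets $a_i$ in (2). They therefore also apply when the teacher is a network with a Gaussian last layer, with $x_i$ the normalized output of the last hidden layer.

### 3.1 Behavior of shardable algorithms

**Theorem 1 (Margins of the retained examples).** *In model (2) with all $a_i=0$, let $\mathcal A$ be shardable and fill its budget. Let $\nu$ be the law of the margin $y\langle v,x\rangle$ of a uniformly chosen element of $S$, averaged over the teacher. Then, for all $\delta>0$,*

$$\nu([0,\delta])\le\frac{2\delta}{1-\kappa},\qquad\text{and}\qquad \mathrm{TV}\big(\nu,\ \mathrm{Law}(|G|)\big)\le C\kappa\sqrt{\log(e/\kappa)}.$$

Random pruning gives exactly the law of $|G|$. For isotropic inputs, $\kappa=O(\sqrt{\log n/d})$ with high probability. Hence, when $\log n=o(d)$, a shardable algorithm can favor neither hard nor easy examples.

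The reason is that a worker may be handed the shard of all easy examples. Suppose that a hard example $z$ is kept, and move the teacher along $z$ until $z$ has an ordinary margin. The other margins move by $O(\kappa)$, so the easy shard of the new teacher is contained in the old pool. By (H), the worker holding this shard must keep $z$. Since this worker has only $m$ slots, few examples can be in this situation.

### 3.2 Binary classification problems

A bound on margins does not by itself bound the error, since the identities of the retained examples could encode the teacher. Property (I) rules this out. Define

$$L=\begin{cases}1&\text{if all }a_i=0,\\ \sqrt{2\log(en/m)}&\text{otherwise,}\end{cases}\qquad K=\frac{L}{1-\kappa}.$$

**Theorem 2.** *In model (2), let $\mathcal A$ be shardable with budget $m$. Let $\mathcal J$ be a set of $J\le m$ coordinates, and suppose that $\|(x_i)_{\mathcal J}\|\le\tau$ for all $i$. Let $\hat v$ be any estimator of $v_{\mathcal J}$ computed from $S$ and the remaining coordinates of $v$. With probability at least $0.9$,*

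$$\|\hat v-v_{\mathcal J}\|\ \ge\ c\sqrt J\,\min\Big(1,\frac{J}{K\tau m}\Big).$$

### Applications: scaling laws

**Corollary 1 (Perceptron).** *Let $\Lambda=I_d$ and $2\le d\le m\le n$. Every shardable procedure satisfies, with probability at least $3/4$,*

$$\mathrm{gap}\ \ge\ c\,n^{-4/(d-1)}\,\frac{\sin\theta}{L}\,\frac dm,$$

*where $L=1$ without a probe and $L=\sqrt{2\log(e/r)}$ with one.*

The factor $n^{-4/(d-1)}$ is bounded below when $n\le e^d$. Random pruning followed by maximum-margin training has expected gap at most $d/(m+1)$ (fact (F6) in Appendix B). Without a probe, improving on this rate by a large factor $A$ thus requires a pool of size $A^{\Omega(d)}$.

With a probe, the factor $L$ can be gained.

**Proposition 2 (An optimal score).** *Let $\Lambda=I_d$, $d\ge C$, $m\ge Cd$, $\theta\le\pi/4$ and $r\le c\theta^2$. The SBPA with score $g(x,y)=y\langle u,x\rangle$, followed by a convex training program, satisfies with probability at least $3/4$*

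$$\mathrm{gap}\le C\,\frac{\theta}{\sqrt{\log(1/r)}}\,\frac dm.$$

This score keeps the most confident mistakes of the probe. It is the EL2N ranking of Paul et al. (2021) for a logistic probe. The training program finds the smallest correction of the probe that fits these mistakes.

For example, a pool of size $n=de^{m/d}\le e^d$ allows unrestricted pruning to reach a gap of order $e^{-m/d}$. On the same pool, the optimal shardable gap is of order $(m/d)^{-1}$ without a probe, and $(m/d)^{-3/2}$ with a probe of fixed quality.

We next consider features with a power-law spectrum.

**Corollary 2 (Power-law spectra).** *Let $\lambda_j=j^{-\alpha}$ for $j\ge1$, with $\alpha>1$. Every shardable procedure satisfies, with probability at least $3/4$,*

$$\mathrm{gap}\ \ge\ c_\alpha\sin\theta\;m^{-\frac{\alpha-1}{\alpha+1}}\,(\log n)^{-2(\alpha+1)}.$$

*Random pruning achieves an expected gap of at most $C_\alpha\,m^{-\frac{\alpha-1}{\alpha+1}}\log(em)$.*

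Ayed and Hayou left open whether calibration can beat the power law. In this model, with a probe of fixed quality and $n\le\exp(m^{o(1)})$, neither their protocol nor any other shardable one improves the exponent.

### 3.3 General problems

When labels are noisy, no assumption on the inputs, the teacher or the pool size is needed.

**Theorem 3.** *Fix distinct inputs, arbitrary clean labels in $\{\pm1\}$, and a shardable algorithm with budget $m$. Flip each label independently with probability $\eta\in(0,1/2]$. The flips can be realized from a random seed $T$, whose law does not depend on the clean labels, so that the following holds. There is a set of inputs $U=U(T)$ with*

$$\mathbb E|U|\le m/\eta$$

*such that $S$ is a function of $T$ and of the clean labels on $U$.*

Thus any lower bound for label-blind selection of $m/\eta$ clean examples on average applies to shardable pruning of a noisy pool of any size.

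## 4 Improving the exponent via synchronization

Workers may also exchange their results and start again. A *$k$-pass procedure* runs $k$ shardable algorithms on the pool, each with budget $m$, and obtains $S_1,\dots,S_k$. The $j$-th algorithm is chosen from the inputs, a seed and $S_1,\dots,S_{j-1}$. The final classifier may use all these objects and $S_k$. This covers scores computed by a model that is repeatedly retrained on the retained examples.

**Theorem 4.** *Let $\Lambda=I_d$, with no probe, $d\le m$ and $km\le n\le e^{cd}$. Every $k$-pass procedure satisfies, with probability at least $3/4$,*

$$\mathrm{gap}\ge\Big(\frac{c\,d}{km\log^2n}\Big)^k.$$

*If moreover $n\ge Ckm(m/d)^{k-1}$, some $k$-pass procedure made of SBPA satisfies, with probability at least $3/4$,*

$$\mathrm{gap}\le\Big(\frac{C\,d\log^{3/2}n}{m}\Big)^k.$$

In particular, reaching the exponential rate $e^{-M/d}$ with a total budget $M=km$ requires at least $(M/d)/\log(CM\log^2 n/d)$ passes.

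## 5 Related work

### 5.1 Score-based methods

The no-free-lunch theorems of Ayed and Hayou (2023) concern continuous scores followed by empirical risk minimization, and calibration circumvents them. Sorscher et al. (2022) used the replica method to predict a return to the power law for the margin score of an imperfect probe. Precise analyses of surrogate-based selection include Kolossov et al. (2023), Dohmatob et al. (2025) and Cui and Lu (2026).

These works treat specified families of selection and training rules. Our lower bounds allow interactions between labeled examples and arbitrary training.

The idea of keeping surprising examples and then correcting a pilot model appears in Fithian and Hastie (2014). The upper bound of Theorem 4 is margin-based active learning (Balcan et al., 2007), and the exponent of random pruning in Corollary 2 agrees with Cui et al. (2023). We include these two upper bounds only to establish tightness.

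### 5.2 Non-SBPA methods

Hanneke et al. (2025) study unrestricted selection, where support vectors are the classical example. Inane et al. (2026) construct long-tailed problems on which no selector finds a good subset without a large validation set. In our setting a good subset is easy to find, and the obstruction comes from (1).

Mergeable summaries (Agarwal et al., 2013) and composable coresets (Indyk et al., 2014) require an approximation guarantee to survive merging, rather than the output itself. Property (I) is the stability condition of sample compression (Bousquet et al., 2020). Trade-offs between passes and memory are known for worst-case selection and linear programming (Munro and Paterson, 1980; Assadi et al., 2019). We know of no earlier statistical lower bound derived from path independence.

The proof of Theorem 3 adapts the sampling lemma of Gärtner and Welzl (2001). The use of Šidák's inequality to bound volumes comes from discrepancy theory (see Giannopoulos, 1997).

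## 6 Discussion and Limitations

### 6.1 Scope of the definition

We use (1) exactly, and on shards that are not random samples. Algorithms whose output depends on the sharding are not covered. Neither are procedures that pass on statistics of the discarded labels, such as a probe trained on the whole labeled pool.

### 6.2 Low dimension

Some dependence on $n$ is necessary in Corollary 1. For $d=2$, split the circle into two fixed halves and keep the first and last direction $yx/\|x\|$ in each. This algorithm is shardable, has budget $4$, and achieves a gap of order $1/n$. We do not know the optimal power of $n$ in general.

### 6.3 Constants

We have not optimized the constants, or the logarithms in Corollary 2 and Theorem 4. The exact optimal error as $d\to\infty$ with $m/d$ fixed remains open.

## A Proofs

The standard facts (F1)–(F6) are stated in Appendix B.

### A.1 Proofs of Section 2

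**Proof of Proposition 1.** Assume (1), and let $Z'\subset Z$. Then $\mathcal A(Z)\subset\mathcal A(Z')\cup\mathcal A(Z\setminus Z')$, which gives (H). In particular, $S=\mathcal A(Z)$ satisfies $\mathcal A(S)=S$. If $S\subset Z'\subset Z$, applying (1) to $Z\cup Z'$ and to $S\cup Z'$ shows that $\mathcal A(Z)$ and $\mathcal A(Z')$ both equal $\mathcal A(S\cup\mathcal A(Z'))$. This gives (I).

Conversely, (H) gives $\mathcal A(Z\cup Z')\subset\mathcal A(Z)\cup\mathcal A(Z')\subset Z\cup Z'$, and (I) then gives (1).

The derivation of (H) used only disjoint sets. If the budget is filled, (H) implies (I) by comparing cardinalities.

The first two constructions preserve (H) and (I) directly. For the third, if $Z'\subset Z$ then $Z'\setminus\mathcal A_1(Z')\subset Z\setminus\mathcal A_1(Z)$, which yields (H). If $Z'$ also contains the output on $Z$, then $\mathcal A_1(Z')=\mathcal A_1(Z)$, and (I) for $\mathcal A_2$ yields (I). $\square$

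Define the *acceptance region* $R(Z)=\{z:z\in\mathcal A(Z\cup\{z\})\}$. Throughout, examples range over the $2n$ *candidates* $(x_i,\pm1)$.

**Lemma 1.** *Let $\mathcal A$ be shardable.*

1. *If $Z'\subset Z$, then $R(Z)\subset R(Z')$.*
2. *If $Z'\cap R(Z)=Z\cap R(Z)$, then $\mathcal A(Z')=\mathcal A(Z)$.*

**Proof.** The first part follows from (H). For the second, $Z\cap R(Z)=\mathcal A(Z)=:S$, so $S\subset Z'$. Any $z\in Z'\setminus S$ lies outside $R(Z)$. By (1), $\mathcal A(S\cup\{z\})=\mathcal A(Z\cup\{z\})$, which does not contain $z$. By (H), $z\notin\mathcal A(Z')$. Hence $\mathcal A(Z')\subset S\subset Z'$, and (I) gives $\mathcal A(Z')=\mathcal A(S)=S$. $\square$

### A.2 Proof of Theorem 1

For a candidate $z=(x_i,y)$, let $a_z=ya_i$ and

$$M_z=y\big(a_i+\langle v,x_i\rangle\big)\sim\mathcal N(a_z,1).$$

For $t\ge0$, let $\mathcal E_t=\{z:M_z>t\}$ be the shard of easy examples. Almost surely, $\mathcal E_0=\mathcal D_n$.

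For $s\in\mathbb R$, set

$$M^{z,s}_{z'}=M_{z'}+(s-M_z)\,\mathrm{Cov}(M_z,M_{z'}).$$

This Gaussian vector is independent of $M_z$, and has the law of $M$ given $M_z=s$. Let $\mathcal E^{z,s}_t=\{z':M^{z,s}_{z'}>t\}$, and define

$$\pi_z^t(s)=\mathbb P\big(z\in R(\mathcal E_t^{z,s})\big),\qquad N_t(s)=\sum_z\pi_z^t(s)\,\varphi(s-a_z).$$

For every measurable $f\ge0$,

$$\mathbb E\sum_{z\in R(\mathcal E_t)}f(M_z)=\int f(s)N_t(s)\,ds.\tag{3}$$

**Lemma 2.** *For all $b\ge t\ge0$ and $s\in\mathbb R$,*

$$\sum_z\pi^t_z(s)\;\mathbb P\big(M_z>b,\ \kappa|M_z-s|\le b-t\big)\le m.$$

**Proof.** Fix $z$ and suppose that the event in the display occurs. Then $z\in\mathcal E_b$. Every other $z'\in\mathcal E_b$ has a different input, so

$$M^{z,s}_{z'}>b-\kappa|M_z-s|\ge t.$$

Thus $z\in\mathcal E_b\subset\mathcal E_t^{z,s}\cup\{z\}$. If also $z\in R(\mathcal E_t^{z,s})$, then (H) gives $z\in\mathcal A(\mathcal E_b)$.

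The two events are independent, so the term indexed by $z$ is at most $\mathbb P(z\in\mathcal A(\mathcal E_b))$. These probabilities sum to at most $m$. $\square$

**Proof of Theorem 1.** Since $S=\mathcal E_0\cap R(\mathcal E_0)$, identity (3) shows that $\nu$ has density $N_0(s)/m$ on $s>0$. We apply Lemma 2 with $t=0$.

For $0<s\le1$, take $b=\kappa$. The event contains $\{\kappa<M_z\le1\}$, which has probability at least $(1-\kappa)\varphi(1)$. The density is therefore at most $\sqrt e/(1-\kappa)$. This proves the first bound, which is trivial for $\delta>1$.

For the second bound we may assume $\kappa\le1/10$. Let $\ell=\sqrt{2\log(1/\kappa)}$.

- For $0<s\le\ell$, take $b=\kappa\ell$. The event contains $\{\kappa\ell<M_z\le\ell\}$, which has probability at least $(1-2\kappa\ell)/2$. The density is at most $2\varphi(s)/(1-2\kappa\ell)$.
- For $s>\ell$, take $b=\kappa s$. The event contains $\{\kappa s<M_z\le\kappa s+1\}$, which has probability at least $ce^{-\kappa^2s^2}$. Hence $\nu((\ell,\infty))\le C\int_\ell^\infty e^{-(1/2-\kappa^2)s^2}ds\le C\kappa$.

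Integrating the positive part of $N_0/m-2\varphi$ over $s>0$ bounds the total variation by $C\kappa\ell$. $\square$

### A.3 Proof of Theorem 2

**Lemma 3.** *In model (2) with at most $n$ inputs, for all $t\ge0$ and $s\in\mathbb R$,*

$$N_t(s)\le2mK\,e^{4B^2},\qquad\text{where } B=1+K(|s|+t).$$

**Proof.** Let $b=B/L$, so that $(1-\kappa)b=1/K+|s|+t$. For $p\in(b,b+1/K]$ we have

$$|p-s|\le b+1/K+|s|\le2b,\qquad \kappa|p-s|\le\kappa b+1/K+|s|=b-t.$$

Lemma 2 therefore gives

$$\sum_z\pi_z^t(s)\int_b^{b+1/K}\varphi(p-a_z)\,dp\le m.\tag{4}$$

If all offsets vanish, then $p\le2B$ and $\varphi(p)\ge e^{-2B^2}\varphi(s)$, so (4) proves the claim.

Otherwise, each candidate with $|s-a_z|\le L$ satisfies

$$\varphi(p-a_z)\ge e^{-2bL-2b^2}\varphi(s-a_z)\ge e^{-4B^2}\varphi(s-a_z).$$

By (4), these candidates contribute at most $mKe^{4B^2}$ to $N_t(s)$. The others contribute at most $2n\varphi(L)\le m$. $\square$

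**Proof of Theorem 2.** Write $\xi=v_{\mathcal J}$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$. Set

$$\rho=\min\Big(1,\frac J{8K\tau m}\Big),\qquad \epsilon=\rho\tau\le\frac J{8Km}\le\frac1{8K}.$$

*Step 1: many teachers give the same output.* Consider the symmetric set

$$\mathcal B=\{h\in\mathbb R^J:\ |\langle h,x_{\mathcal J}\rangle|<|M_z|\ \text{ for all }z=(x,y)\in R(\mathcal D_n)\}.$$

Replacing $\xi$ by $\xi+h$, with $h\in\mathcal B$, does not change which candidates of $R(\mathcal D_n)$ belong to the pool. By Lemma 1, it does not change $S$.

Let $\psi(t)=-\log\mathbb P(|G|<t)$ and $\Sigma=\sum_{z\in R(\mathcal D_n)}\psi(|M_z|/\epsilon)$. By (F2) and (F1), the conditional probability of the realized output, given the coordinates outside $\mathcal J$, is at least

$$\gamma(\xi+\mathcal B)\ge e^{-\|\xi\|^2/2}\rho^J\gamma(\mathcal B/\rho)\ge\rho^J\exp\big(-\|\xi\|^2/2-\Sigma\big).\tag{5}$$

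*Step 2: bounding $\Sigma$.* Lemma 3 gives $N_0(s)\le2e^8mK\,e^{8K^2s^2}$. By (3),

$$\mathbb E\Sigma\le2e^8mK\epsilon\int\psi(|t|)\,e^{t^2/8}\,dt\le CJ.$$

The integral is finite because $\psi$ has a logarithmic singularity at $0$ and is $O(e^{-t^2/2})$ at infinity. By Markov's inequality, there is an absolute $C_1$ such that (5) is at least $(\rho/C_1)^J$ with probability at least $0.95$.

*Step 3: counting outputs.* Given the coordinates outside $\mathcal J$, at most $(C_1/\rho)^J$ outputs have conditional probability at least $(\rho/C_1)^J$. Each determines one value of $\hat v$. By the ball bound in (F2),

$$\mathbb P\big(\|\hat v-\xi\|\le c\rho\sqrt J\big)\le0.05+(C_1/\rho)^J(c\rho\sqrt e)^J\le0.1$$

for $c$ small enough. $\square$

### A.4 Proof of Corollaries 1 and 2

Let $W=\|\Lambda^{1/2}w\|$, and let $Q$ be the norm of the part of $\Lambda^{1/2}w$ outside $\mathcal J$.

**Lemma 4.** *Fix $\delta>0$. From a classifier, the probe, and the coordinates of $v$ outside $\mathcal J$, one can construct an estimator $\hat v$ with the following property. If $\mathrm{gap}<\delta$ and $4\pi\delta W\le Q$, then*

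$$\sin\theta\,\min_{j\in\mathcal J}\sqrt{\lambda_j}\;\|\hat v-v_{\mathcal J}\|\le4\pi\delta\,W^2/Q.$$

**Proof.** Enumerate a countable dense subset of $\mathbb R^J$. Let $\hat v$ be the first point such that the teacher $\hat w$, obtained by substituting $\hat v$ for $v_{\mathcal J}$, disagrees with the classifier on mass less than $\delta$. Set $\hat v=0$ if there is none. If $\mathrm{gap}<\delta$, such a point exists by continuity.

By (F3), the angle between $\Lambda^{1/2}w$ and $\Lambda^{1/2}\hat w$ is then less than $2\pi\delta$. Their difference is supported on $\mathcal J$; call its norm $\Delta$. The parallelogram that they span has area at least $Q\Delta$ and at most $2\pi\delta\,W(W+\Delta)$. Since $2\pi\delta W\le Q/2$, we get $\Delta\le4\pi\delta W^2/Q$. $\square$

**Proof of Corollary 1.** Let $1-\kappa=n^{-4/(d-1)}/200$. By (F3), the inner-product condition in (2) fails with probability at most $\binom n2(2(1-\kappa))^{(d-1)/2}\le0.05$.

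Take $J=\lfloor d/2\rfloor$ and $\tau=1$. With probability at least $0.95$, $W\le C\sqrt d$ and $Q\ge c\sqrt d$. On this event, for $\delta\le c$, Lemma 4 shows that $\mathrm{gap}<\delta$ implies $\|\hat v-v_{\mathcal J}\|\le C\delta\sqrt d/\sin\theta$. For $\delta=c\sin\theta\,d/(Km)$ with $c$ small, Theorem 2 bounds the probability of this inequality by $0.1$. The three failure probabilities sum to less than $1/4$. $\square$

**Proof of Corollary 2.** Constants now depend on $\alpha$. Let $J=\lfloor m^{2/(\alpha+1)}\rfloor$, $\mathcal J=\{J+1,\dots,2J\}$ and $p=\lceil C\log n\rceil$. With probability at least $0.95$, the unnormalized inputs satisfy, for all $i\ne j$,

$$\|x_i\|^2\le C\log n,\qquad\|(x_i)_{\mathcal J}\|^2\le CJ^{1-\alpha}\log n,\qquad\mathrm{dist}(x_i,\mathbb Rx_j)\ge p^{-\alpha/2}.$$

The first two are Gaussian tail bounds. For the third, project onto the first $p$ coordinates and whiten. The distance is then at least $p^{-\alpha/2}$ times a $\chi_{p-1}$ variable. By (F2), this variable is below $1$ with probability at most $(e/(p-1))^{(p-1)/2}$, which allows a union bound over the pairs.

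After normalization we may thus take

$$1-\kappa=c(\log n)^{-\alpha-1},\qquad\tau=CJ^{(1-\alpha)/2}(\log n)^{(\alpha+1)/2}.$$

This gives $J/(K\tau m)\ge c(\log n)^{-2(\alpha+1)}$. With probability at least $0.95$, $W\le C$ and $Q\ge|w_1|\ge c$. As before, Theorem 2 and Lemma 4 give

$$\mathrm{gap}\ge c\sin\theta\,J^{(1-\alpha)/2}(\log n)^{-2(\alpha+1)}.$$

For random pruning, minimize the empirical error over halfspaces in the first $J$ coordinates. Apply (F3) with the roles of teacher and input exchanged. The truncated teacher then has expected gap at most $\mathbb E[\|x_{>J}\|/\|x\|]$. This is at most $CJ^{(1-\alpha)/2}$ by Cauchy–Schwarz, since $\mathbb E\|x\|^{-2}<\infty$. Fact (F5) concludes the proof. $\square$

### A.5 Proof of Proposition 2

Let $\bar u=u/\|u\|$. Since $d\ge C$ and $\theta\le\pi/4$, with probability at least $0.99$ the teacher is a positive multiple of $\bar u+\beta$, where $\beta\perp u$ and $\sigma=\|\beta\|\in[\theta/2,3\theta]$. Condition on such $u$ and $w$.

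Write each example as $yx=-s\bar u+\zeta$ with $\zeta\perp u$. This is a standard Gaussian vector conditioned on $\langle\beta,\zeta\rangle>s$. The algorithm keeps the $m$ largest values of $s$. Given the next value $s_*$, the retained examples, in random order, are independent draws conditioned further on $s>s_*$.

Let $B=c_0\sqrt{\log(1/r)}$, with $c_0$ a small constant. For $r\le c\theta^2$ we have $B\ge1$ and

$$\mathbb P(s>\sigma B)\ge2\int_{\sigma B}^{\sigma(B+1)}\varphi(s)\,\mathbb P(G>s/\sigma)\,ds\ge c\,\theta\,r^{1/4}\ge100r.$$

By Chebyshev's inequality, $s_*\ge\sigma B$ with probability at least $0.98$. Condition on such an $s_*$.

Let $\hat\beta\perp u$ be the vector of least norm such that $\langle\hat\beta,\zeta\rangle\ge s$ on all retained examples. The classifier is the halfspace defined by $\bar u+\hat\beta$. By (F6), a new draw from the retained law violates its constraint with probability at most $d/m$.

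Since $\beta$ is feasible, $\|\hat\beta\|\le\sigma$. We may thus write $\hat\beta=p\beta+q\sigma e$, where $p\le1$, $q\ge0$, and $e$ is a unit vector orthogonal to $u$ and $\beta$. Let $\Delta=1-p+q$.

For a new draw, write $\langle\beta,\zeta\rangle/\sigma=s/\sigma+X$. Given $s$, the overshoot $X\ge0$ has hazard rate at least $s/\sigma\ge B$, and it is independent of the standard Gaussian $\langle e,\zeta\rangle$. If $\langle e,\zeta\rangle\le-1$ and $X<\Delta$, then, since $s/\sigma\ge1$,

$$\langle\hat\beta,\zeta\rangle/\sigma\le s/\sigma+X-(1-p)-q<s/\sigma,$$

so the constraint is violated. Hence $0.15\,\mathbb E[1-e^{-B\Delta}]\le d/m$.

As $m\ge Cd$, Markov's inequality gives $\Delta\le Cd/(Bm)$ with probability at least $0.9$. The angle between $\bar u+\hat\beta$ and $w$ is at most $\|\hat\beta-\beta\|\le\sigma\Delta$, and (F3) concludes the proof. $\square$

### A.6 Proof of Theorem 3

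Realize the noise by replacing each label, independently with probability $2\eta$, by a fair coin. Let $T$ be the set of examples so relabeled. Its law does not depend on the clean labels, and $T\subset\mathcal D_n$. Let $U$ be the set of inputs of the candidates in $R(T)$.

By Lemma 1, $S\subset R(\mathcal D_n)\subset R(T)$. By (I), $S$ is the output of $\mathcal A$ on the examples with inputs in $U$. These examples are determined by $T$ and the clean labels on $U$.

Fix $z=(x_i,y)$, and let $T_{-i}$ be $T$ with input $x_i$ removed. The event $z\in T$ has probability $\eta$ and is independent of $T_{-i}$. On this event, $T=T_{-i}\cup\{z\}$. Therefore

$$\mathbb P(z\in\mathcal A(T))=\eta\,\mathbb P(z\in R(T_{-i}))\ge\eta\,\mathbb P(z\in R(T)).$$

Summing over $z$ gives $\mathbb E|U|\le\mathbb E|R(T)|\le m/\eta$. $\square$

### A.7 Proof of Theorem 4

Taking $c$ small in the hypothesis $n\le e^{cd}$ forces $d$ and $n$ to exceed any given constant.

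**Lower bound.** The idea is to replace each pass by a Gaussian probe, together with the exact margins of a few examples.

Condition on the seed and on inputs satisfying (F4), and normalize the inputs. Let $q=\lfloor c_1d/\log n\rfloor\ge1$ be as in (F4). Suppose that $P$ projects orthogonally to at most $q$ inputs. For two other inputs, the Gram matrix of $Px_i,Px_j$ is a Schur complement, so its spectrum lies in $[1/2,3/2]$. Hence these vectors are nonzero, and their normalized inner product is at most $1/2$ in absolute value.

Set $\rho=c\,d/(km\log^2n)$ and $t=2\rho\sqrt{6\log n}$. We construct increasing $\sigma$-algebras $\mathcal F_j$, together with $\mathcal F_j$-measurable sets of inputs $U_j$ and guesses $\tilde S_j$. They satisfy the following invariant: given $\mathcal F_j$, the teacher is Gaussian with covariance $\rho^{2j}P_j$, where $P_j$ projects orthogonally to $U_j$. We start with $\mathcal F_0$ trivial and $U_0=\emptyset$, and stop if $|U_j|>q$.

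*Step 1: reveal a probe.* Condition on $\mathcal F_{j-1}$. Let $\mathcal A$ be the algorithm that the procedure would choose after seeing $\tilde S_1,\dots,\tilde S_{j-1}$. Enlarging the probability space, write

$$w=w'+\rho^jP_{j-1}g.$$

Here $w'$ is Gaussian with covariance $\sigma^2P_{j-1}$, where $\sigma^2=\rho^{2j-2}(1-\rho^2)$, and $g$ is an independent standard Gaussian vector. For candidates $z=(x,y)$ with $x\notin U_{j-1}$, set

$$M_z=\frac{y\langle w',x\rangle}{\sigma\|P_{j-1}x\|}.$$

These margins follow model (2) with $\kappa=1/2$, so $K\le C\sqrt{\log n}$. Define $\mathcal E_t$ from them. Let $V$ be the set of inputs of those candidates $z\in R(\mathcal E_t)$ that have $|M_z|\le t$. Since $Kt\le1$, identity (3) and Lemma 3 give

$$\mathbb E\big[|V|\ \big|\ \mathcal F_{j-1}\big]\le CmKt\le\frac q{100k}.\tag{6}$$

*Step 2: reveal a few margins.* Set $U_j=U_{j-1}\cup V$. Obtain $\mathcal F_j$ by revealing $w'$ and the values $\langle w,x\rangle$ for $x\in V$. The set $V$ is determined by $w'$ and $\mathcal F_{j-1}$, so Gaussian conditioning preserves the invariant.

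The examples $\mathcal D_n|_{U_j}$ with inputs in $U_j$ are now known. Put

$$\tilde S_j=\mathcal A\big(\mathcal E_t\cup\mathcal D_n|_{U_j}\big).$$

*Step 3: the guess is correct.* Replacing $w'$ by $w$ changes each $M_z$ by a centered Gaussian of standard deviation at most $2\rho$. Except with probability $2n^{-2}$, all these changes are smaller than $t$ in absolute value. Then $\mathcal E_t\subset\mathcal D_n$, and no candidate with $M_z<-t$ belongs to $\mathcal D_n$. By Lemma 1,

$$\mathcal A(\mathcal D_n)\subset\mathcal D_n\cap R(\mathcal E_t)\subset\mathcal E_t\cup\mathcal D_n|_{U_j}\subset\mathcal D_n.$$

Property (I) gives $\tilde S_j=\mathcal A(\mathcal D_n)$.

By (6) and Markov's inequality, the construction stops with probability at most $0.01$. So, outside an event of probability $0.01+2k/n^2$, it completes and $\tilde S_j=S_j$ for all $j$.

*Step 4: the remaining uncertainty.* The classifier computed from the guesses is $\mathcal F_k$-measurable. As in Lemma 4, choose an $\mathcal F_k$-measurable vector $\hat w$ whose halfspace disagrees with it on mass less than $\delta$, whenever one exists. If the gap of this classifier is less than $\delta$, then

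$$\mathrm{dist}(w,\mathbb R\hat w)\le2\pi\delta\|w\|.$$

The space $\mathrm{range}(P_k)\cap\hat w^\perp$ has dimension at least $d-q-1\ge d/2$. Given $\mathcal F_k$, the projection of $w$ onto it is Gaussian with covariance $\rho^{2k}I$. By (F2), $\mathrm{dist}(w,\mathbb R\hat w)\ge c\rho^k\sqrt d$ with probability at least $0.99$. Also $\|w\|\le10\sqrt d$ with probability at least $0.99$.

Taking $\delta=c\rho^k$ with $c$ small and summing the failure probabilities proves the lower bound.

**Upper bound.** Let $\epsilon=Cd\log^{3/2}n/m$. We may assume $\epsilon<1$. Split the pool into $k$ blocks of size at least $\lfloor n/k\rfloor$. We maintain a unit vector $w_j$ within angle $\pi\epsilon^j$ of $w$, starting from an arbitrary $w_0$.

Pass $j$ keeps the first $m$ examples of block $j$ in the band

$$|\langle w_{j-1},x\rangle|\le b,\qquad b=\pi\epsilon^{j-1}\sqrt{2\log n}.$$

This rule is an SBPA. The band has mass between $c(d/m)^{k-1}$ and $b$. By the assumption on $n$, the block contains $m$ such examples except with probability $e^{-m/4}$.

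Let $w_j$ be a unit vector that fits these examples and lies within angle $\pi\epsilon^{j-1}$ of $w_{j-1}$. The vector $w/\|w\|$ shows that one exists.

By (F5), except with probability $n^{-2}$, the error of $w_j$ inside the band has mass at most $C'bd\log n/m$. Outside the band, each of $w_j$ and $w$ disagrees with $w_{j-1}$ on mass at most $2/n$, by a Gaussian tail bound. The gap of $w_j$ is thus at most

$$C'bd\log n/m+4/n\le\epsilon^j.$$

By (F3), this continues the induction. The total failure probability is at most $k(e^{-m/4}+n^{-2})\le1/4$. $\square$

## B Technical results

**(F1)** (Šidák, 1967). Every centered Gaussian vector $(G_i)$ satisfies $\mathbb P(|G_i|<t_i\text{ for all }i)\ge\prod_i\mathbb P(|G_i|<t_i)$.

**(F2)** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^J$, let $\mathcal B$ be symmetric, and let $\rho\in(0,1]$. Then

$$\gamma(\xi+\mathcal B)\ge e^{-\|\xi\|^2/2}\gamma(\mathcal B),\qquad\gamma(\mathcal B)\ge\rho^J\gamma(\mathcal B/\rho).$$

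Moreover, every ball of radius $t\sqrt J$ has measure at most $(t\sqrt e)^J$. These follow respectively from $\cosh\ge1$, a change of variables, and the volume of the ball.

**(F3)** Two homogeneous halfspaces whose normals form an angle $\omega$ disagree on standard Gaussian mass $\omega/\pi$. Independent uniform unit vectors in $\mathbb R^d$, $d\ge2$, satisfy $\mathbb P(|\langle x,x'\rangle|\ge\cos\omega)\le\sin^{d-1}\omega$ for $\omega\in[0,\pi/2]$.

**(F4)** (Restricted isometry; Baraniuk et al., 2008). There is $c_1>0$ such that the following holds when $q=\lfloor c_1d/\log n\rfloor\ge1$. With probability at least $0.99$, among $n$ independent uniform unit vectors in $\mathbb R^d$, every set of at most $q+2$ has a Gram matrix with spectrum in $[1/2,3/2]$.

**(F5)** (Relative VC bound; see Boucheron et al., 2005). Consider a class of VC dimension $J\le m$ with optimal error $e^*$. With probability at least $1-\delta$, every empirical risk minimizer on $m$ independent examples has error at most

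$$C\Big(e^*+\frac{J\log(em)+\log(1/\delta)}m\Big).$$

**(F6)** (Leave-one-out bound; see Calafiore and Campi, 2005). Consider independent, identically distributed linear inequalities in $\mathbb R^d$ with a common solution. The least-norm solution of the first $m$ violates the next with probability at most $d/(m+1)$.
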